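# Undamped Newton's method on the complex eigenvalue equations: a smoothed bound of logarithmically many steps per eigenvalue, on average

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze Newton's method, with no line search, trust region or filter, on the equations that define an eigenpair of a complex and possibly nonnormal matrix. With a random start and unitary deflation, the method is a Hessenberg QR iteration with a single rational shift. Let any $n\times n$ matrix of norm at most one be perturbed by complex Gaussian noise of size $\gamma\le1$, and let the deflation tolerance satisfy $\epsilon\le(\gamma\delta/10n)^{15}$. We prove that in exact arithmetic, with probability at least $1-\delta$, the method reaches a complete Schur form after $O(n\log(n/\gamma\delta)+n\log\log(1/\epsilon))$ steps in total. It therefore computes a Schur form of every matrix of norm at most one, with backward error $\beta$ and the same probability, in $O(n^3\log(n/\beta\delta))$ operations. A further randomized variant tolerates polynomially small adversarial errors in each iteration. The proof uses no merit function. It shows that each Newton step halves a bound on the probability density of the iterate.

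**Key words.** nonlinear equations, Newton's method, global convergence, QR algorithm, smoothed analysis

**AMS subject classifications.** 65H10, 65H17, 65F15, 65Y20

## 1. Introduction

We study the cost of Newton's method when every full step is accepted. The system we consider is

$$
c(x,\lambda)=\begin{pmatrix}(M-\lambda I)^Tx\\ w^Tx-1\end{pmatrix}=0, \tag{1.1}
$$

where $M\in\mathbb C^{n\times n}$ and $w\in\mathbb C^n$ are given and $(x,\lambda)\in\mathbb C^{n+1}$ is unknown. For generic data it has $n$ solutions, the normalized left eigenpairs of $M$, and we wish to find all $n$ eigenvalues. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. A *standard Gaussian* vector or matrix has independent entries with density $\pi^{-1}e^{-|z|^2}$ on $\mathbb C$.

Our motivation is an experiment of Gould, Leyffer, and Toint [7]. They compared their multidimensional filter method with a monotone trust-region method and with a variant that accepts every step. The unguarded variant was surprisingly reliable, and often faster than the trust-region method, on a test set that includes nonlinear matrix equations. They suggested that it might converge on a large class of systems for reasons not yet understood. The classical guarantees of this kind rely on convexity and an order structure [11, section 13.3]. They cannot hold in general: Newton's method has attracting cycles for scalar polynomials [9, 10] and for Vieta's equations [16].

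We show that on (1.1) the undamped method is both reliable and fast, in the sense of smoothed analysis [17]. Let $M=A+\gamma G$, where $\|A\|\le1$, $0<\gamma\le1$ and $G$ is standard Gaussian. Start from a random point and deflate with a tolerance $\epsilon\le(\gamma\delta/10n)^{15}$. In exact arithmetic and with probability at least $1-\delta$, the number of Newton steps, averaged over the $n$ eigenvalues, is then

$$
O\big(\log(n/\gamma\delta)+\log\log(1/\epsilon)\big).
$$

The second term is what local quadratic convergence would suggest. The global phase adds only a logarithm, however nonnormal $A$ may be.

Newton's method for (1.1) is a form of inverse iteration [14], so the result also bears on the QR algorithm. Global convergence of Rayleigh-type iterations is classical for symmetric and normal matrices [19, 13], but it can fail on open sets for real nonsymmetric ones [5]. Whether some shifting strategy converges rapidly on nonsymmetric matrices was open for decades. The closest work to ours is the answer of Banks, Garza-Vargas, and Srivastava [3]. After a Gaussian perturbation, their strategy attains backward error $\beta$ in

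$$
O\big(n^3\log(1/\beta)\log(n/\beta)(\log\log(n/\beta))^2\big)
$$

operations. It uses shifts of growing degree, a subroutine for Ritz values, and a net of exceptional shifts. For a fixed failure probability our bound is $O(n^3\log(n/\beta))$, with one explicit shift per iteration and no exceptional shifts. Their theorem has two advantages that ours lacks: it is deterministic when the eigenvectors are well conditioned, and it bounds the time to each deflation separately.

The earlier polynomial bound for Newton's method on this problem uses path following, and has smoothed cost of order $n^9$ for all eigenpairs [1]. Methods based on fast matrix multiplication [2] or on the characteristic polynomial [12] can have lower arithmetic cost than ours. Our claim concerns the Newton and QR iterations themselves.

The proof replaces a merit function by a density, an idea that appears in control theory in the work of Rantzer [15]. We exhibit a measure on Hessenberg matrices relative to which each Newton step halves density bounds, while each deflation multiplies them by a modest factor. There are only $n-1$ deflations, so little probability is left for long runs. The measure is related to the Hamiltonian structure of the Toda flow [6], but we verify its properties directly.

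Section 2 describes the algorithm and section 3 proves the bound. Section 4 treats inexact iterations, and section 5 collects open questions.

## 2. Newton steps, Hessenberg matrices, and deflation

**2.1. The Newton step.** Suppose that $w^Tx=1$. The Newton equations for (1.1) read

$$
(x^+)^T(M-\lambda I)=(\lambda^+-\lambda)x^T,\qquad w^Tx^+=1 .
$$

Multiplying the first equation by $w$, we obtain

$$
(x^+)^T=\frac{x^T(M-\lambda I)^{-1}}{x^T(M-\lambda I)^{-1}w},\qquad \lambda^+=(x^+)^TMw, \tag{2.1}
$$

whenever these expressions are defined.

**2.2. Computing the step.** An upper Hessenberg matrix is *unreduced* if none of its subdiagonal entries is zero. For $t\in\mathbb C$ put $s=(1+|t|^2)^{-1/2}$, and let $\Gamma_j(t)$ be the identity matrix with the unitary block

$$
s\begin{pmatrix}t&-1\\ 1&\bar t\end{pmatrix}
$$

in rows and columns $j$ and $j+1$. An unreduced Hessenberg matrix $B$ of order $m$ has a unique factorization

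$$
B=QR,\qquad Q=\Gamma_1(t_1)\cdots\Gamma_{m-1}(t_{m-1}), \tag{2.2}
$$

with $R$ upper triangular. If $r_1,\dots,r_m$ are the diagonal entries of $R$, then $RQ$ is Hessenberg and

$$
B_{j+1,j}=s_jr_j,\qquad (RQ)_{j+1,j}=s_jr_{j+1}. \tag{2.3}
$$

Now let $M$ be unreduced Hessenberg, let $x$ be a multiple of the last coordinate vector $e$, and factor $M-\lambda I$ as in (2.2). Then $e^T(M-\lambda I)^{-1}$ is a multiple of $e^TQ^*$. After the change of basis $M\leftarrow Q^*MQ$, $w\leftarrow Q^*w$, the new iterate $x^+$ is therefore again a multiple of $e$. By (2.1), $\lambda^+=e^TMw/e^Tw$ in the new basis.

**2.3. The algorithm.** We denote the subdiagonal entries of a Hessenberg matrix $H$ by $h_j=H_{j+1,j}$.

> **Algorithm 2.1. Undamped Newton algorithm with deflation.**
>
> **Step 0: Initialization.** A matrix $M$ and a tolerance $\epsilon>0$ are given. Conjugate $M$ by a Haar-distributed unitary matrix. For $i=n,\dots,2$, reduce the first $i-1$ entries of row $i$ to $(0,\dots,0,h_{i-1})$ by a Householder similarity on the first $i-1$ coordinates, and give $h_{i-1}$ a uniformly random argument by a diagonal unitary similarity on coordinate $i-1$. Call the result $H_0=U_0^*MU_0$. Draw a standard Gaussian vector $w_0$ and set $k=0$.
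>
> **Step 1: Deflate.** Set to zero every subdiagonal entry of $H_k$ of modulus at most $\epsilon$. If $H_k$ is triangular, stop and return $H_k$ and $U_k$.
>
> **Step 2: Select the active block.** Let $l$ be the largest index with $(H_k)_{l,l-1}\ne0$, and let $C_k$ be the maximal unreduced diagonal block ending in row $l$. Set
> $$\lambda_k=(H_k)_{ll}+(H_k)_{l,l-1}\,\frac{(w_k)_{l-1}}{(w_k)_l}. \tag{2.4}$$
>
> **Step 3: Take the full step.** Factor $B_k=C_k-\lambda_kI=Q_kR_k$ as in (2.2), and extend $Q_k$ by the identity to order $n$. Set
> $$H_{k+1}=Q_k^*H_kQ_k,\qquad w_{k+1}=Q_k^*w_k,\qquad U_{k+1}=U_kQ_k .$$
> Increase $k$ by one and return to Step 1.

By section 2.2, the iterations between two deflations are exactly the undamped Newton iterations for one fixed system (1.1), namely that of the active block. No step is tested or rejected, and no randomness is used after Step 0. Step 0 costs $O(n^3)$ operations and each iteration costs $O(n^2)$. From now on, $H_k$ denotes the matrix obtained after Step 1, unless we say otherwise.

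## 3. Global convergence and complexity

We fix a failure probability $\delta\in(0,1]$ and make the following assumptions.

**A1:** $n\ge2$ and $M=A+\gamma G$, where $\|A\|\le1$, $0<\gamma\le1$, and $G$ is standard Gaussian and independent of the choices made in Step 0.

**A2:** $0<\epsilon\le\omega^{-15}$, where $\omega=10n/(\gamma\delta)$.

**A3:** The arithmetic is exact.

We put $\ell=\ln(1/\epsilon)$. Note that $\omega\ge20$ and $\ell>44$, so that $\ell\le\epsilon^{-1/3}$.

For $S\subseteq\{1,\dots,n-1\}$, let $\mathcal H_S$ be the set of Hessenberg matrices for which $h_j\neq0$ exactly when $j\in S$. On $\mathcal H_S\times\mathbb C^n$ we define

$$
d\mu_S(H,w)=\prod_{j\in S}\frac{dh_j}{|h_j|^2}\ \prod_{i\le j}dH_{ij}\ \ \pi^{-n}e^{-\|w\|^2}dw, \tag{3.1}
$$

where all differentials denote Lebesgue measure on complex space. A nonempty pattern $S$ determines the position of the active block. We write $\Phi_z(H,w)$ for the result of Step 3 when a prescribed shift $z$ replaces (2.4). We write $\Phi(H,w)$ for its result with the shift $\lambda(H,w)$ given by (2.4).

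We begin with the effect of a prescribed shift.

**LEMMA 3.1.** *For $S\ne\emptyset$ and $z\in\mathbb C$, the map $\Phi_z$ is a bijection up to null sets and preserves $\mu_S$.*

*Proof.* The vector $w$, and the entries of $H$ above and to the right of the active block, are transformed by a unitary matrix that depends only on that block. Subtracting $zI$ is a translation. It thus suffices to consider the map $B=QR\mapsto B^+=RQ$ on nonsingular unreduced Hessenberg matrices of order $m$. We show that $B$ and $B^+$ both correspond bijectively to $(t_1,\dots,t_{m-1},R)$, and that in both cases the matrix part of (3.1) becomes

$$
\prod_{j<m}s_j^2\,dt_j\ \prod_{i\le j}dR_{ij}. \tag{3.2}
$$

The first column of $B$ has entries $(B_{11},B_{21})=(t_1s_1r_1,\,s_1r_1)$. Hence

$$
|B_{21}|^{-2}\,dB_{11}\,dB_{21}=dt_1\,dB_{21}=s_1^2\,dt_1\,dr_1 .
$$

Left multiplication by $\Gamma_1(t_1)^*$ acts unitarily on the pairs $(B_{1j},B_{2j})$, $j\ge2$, which carry Lebesgue measure. It produces the first row of $R$ and a trailing Hessenberg matrix of order $m-1$. Induction gives (3.2).

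The last row of $B^+$ ends with $(s_{m-1}r_m,\ \bar t_{m-1}s_{m-1}r_m)$, to which the same change of variables applies. Right multiplication by $\Gamma_{m-1}(t_{m-1})^*$ acts unitarily on the pairs $(B^+_{i,m-1},B^+_{im})$, $i<m$. It produces the last column of $R$ and a leading Hessenberg matrix of order $m-1$. Induction again gives (3.2). □

Newton's shift depends on the state, and this dependence makes the step expand volume.

**LEMMA 3.2.** *For $S\neq\emptyset$ and every Borel function $\varphi\ge0$ on $\mathcal H_S\times\mathbb C^n$, extended by zero elsewhere,*

$$
\int\varphi\circ\Phi\,d\mu_S\le\frac12\int\varphi\,d\mu_S .
$$

*Proof.* By regularity of $\mu_S$, we may assume that $\varphi$ is continuous with compact support in $\mathcal H_S\times\mathbb C^n$. Put

$$
I_\eta=\int\frac1{\pi\eta^2}\int_{|z-\lambda(H,w)|<\eta}\varphi(\Phi_z(H,w))\,dz\,d\mu_S .
$$

Since $\Phi_z$ is continuous in $z$, Fatou's lemma gives $\int\varphi\circ\Phi\,d\mu_S\le\liminf_{\eta\to0}I_\eta$.

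Let $(H^+,w^+)=\Phi_z(H,w)$. Let $C$ and $C^+$ be the blocks of $H$ and $H^+$ in the active position, of order $m$. Let $v$ and $v^+=Q^*v$ be the corresponding parts of $w$ and $w^+$, and let $e$ be the last coordinate vector of $\mathbb C^m$. From $C-zI=QR$ and $C^+-zI=RQ$ we get

$$
e^TQ=r_m^{-1}e^T(C^+-zI),\qquad (C-zI)Q=Q(C^+-zI).
$$

Consequently

$$
\lambda(H,w)-z=\frac{e^T(C-zI)v}{e^Tv}=\frac{e^T(C^+-zI)^2v^+}{e^T(C^+-zI)v^+}=-\frac{2P(z)}{P'(z)},
$$

where $P(\zeta)=e^T(C^+-\zeta I)^2v^+$ depends only on $(H^+,w^+)$. Fubini's theorem and Lemma 3.1 now yield

$$
I_\eta=\int\varphi(H^+,w^+)\,\frac{\operatorname{area}\{z:\ |2P(z)/P'(z)|<\eta\}}{\pi\eta^2}\,d\mu_S(H^+,w^+). \tag{3.3}
$$

For almost every $v^+$, the polynomial $P$ has degree two and simple roots $z_1,z_2$. Indeed, its discriminant is a polynomial in $v^+$ that equals $4(C^+_{m,m-1})^2\neq0$ at the $(m-1)$st coordinate vector.

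Because $P'/P=(z-z_1)^{-1}+(z-z_2)^{-1}$, the set in (3.3) lies within distance $\eta$ of the roots, so the fraction in (3.3) is at most $2$. Near each root, $2P/P'=2(z-z_i)+O(|z-z_i|^2)$, so the fraction tends to $2\cdot\frac14$. Dominated convergence completes the proof. □

We turn to the distribution of the input. Call a matrix $X$ *regular* if

- $\|X\|_F\le\omega$;
- its eigenvalues are at mutual distance at least $g=\omega^{-9}$; and
- $X=VDV^{-1}$, where $D$ is diagonal, $V$ has unit columns and $\|V^{-1}\|_F\le\omega^2$.

Then $\|V\|\|V^{-1}\|\le\omega^3$. Regular matrices form a compact set that is invariant under unitary similarity. The next lemma is a crude version of estimates in [4, 2], and its proof follows theirs.

**LEMMA 3.3.** *Under A1, the matrix $M$ is regular with probability at least $1-\delta/10$.*

*Proof.* Markov's inequality gives $\|G\|_F\le\omega/2$, and hence $\|M\|_F\le\omega$, except with probability $4n^2/\omega^2\le\delta/25$.

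If a matrix with at most $n$ rows has smallest singular value at most $s$, then one of its rows lies within $\sqrt n\,s$ of the span of the others. Apply this to $M-zI$, and also to $M-zI$ with one row removed, which does not increase $\sigma_{n-1}$. Conditioning on the other rows, we obtain for every $z\in\mathbb C$

$$
\mathbb P[\sigma_n(M-zI)\le s]\le \frac{n^2s^2}{\gamma^2},\qquad 
\mathbb P[\sigma_{n-1}(M-zI)\le s]\le \frac{n^3s^4}{\gamma^4}. \tag{3.4}
$$

Almost surely $M$ has distinct eigenvalues $a_i$. Near $a_i$ we have $\|(M-zI)^{-1}\|=\kappa_i/|z-a_i|+O(1)$, where $\kappa_i$ is the norm of the $i$th row of $V^{-1}$. The area of $\{z:\sigma_n(M-zI)\le s\}$, divided by $\pi s^2$, therefore tends to $\|V^{-1}\|_F^2$ as $s\to0$. Integrating the first bound in (3.4) over $|z|\le2\omega$ and using Fatou's lemma, we find

$$
\mathbb E\big[\|V^{-1}\|_F^2\,;\ \|M\|_F\le\omega\big]\le4\omega^2n^2/\gamma^2\le\omega^4\delta/25 .
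$$

The third requirement thus adds at most $\delta/25$ to the failure probability.

Finally, suppose that the first and third requirements hold but the second fails. Take a $g$-net of the disc $|z|\le\omega$ with at most $9\omega^2/g^2$ points. One of its points is within $2g$ of two eigenvalues, and there $\sigma_{n-1}(M-zI)\le2\omega^3g$. By (3.4), this has probability at most $144n^3\omega^{14}g^2/\gamma^4\le\delta/50$. □

After the Haar conjugation in Step 0, the input has the density

$$
\rho(X)=\mathbb E_U\Big[(\pi\gamma^2)^{-n^2}\exp\big(-\|X-U^*AU\|_F^2/\gamma^2\big)\Big],
$$

which is invariant under unitary similarity. Let $\Delta(X)=\prod_{i<j}|a_i-a_j|$, where the $a_i$ are the eigenvalues of $X$. We use the integration formula for the Schur decomposition (see [8, section 6.3]). It states that, for every Borel $f\ge0$ invariant under unitary similarity,

$$
\int_{\mathbb C^{n\times n}} f(X)\,dX=c_{\rm S}\int_{\mathcal H_\emptyset}f(T)\,\Delta(T)^2\,dT,\qquad c_{\rm S}=\frac{\pi^{n(n-1)/2}}{\prod_{j=1}^n j!}. \tag{3.5}
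$$

Set $W_0(X)=c_{\rm S}\,\rho(X)\Delta(X)^2$ if $X$ is regular, and $W_0(X)=0$ otherwise. For $t>0$, define

$$
W_t(X)=\sup\{W_0(Y):\ \|Y-X\|_F\le t\}.
$$

These weights are upper semicontinuous and nondecreasing in $t$. They are invariant under unitary similarity, so Step 3 does not change them.

**LEMMA 3.4.** *Assume A1–A3, and let $S_0=\{1,\dots,n-1\}$.*

1. *On the event that $M$ is regular, the pair $(H_0,w_0)$ produced by Step 0 has density at most $\omega^{6n}W_0(H)$ with respect to $\mu_{S_0}$. The probability that a deflation occurs at $k=0$ is at most $\epsilon$.*
2. *$\int W_{n\epsilon}\,d\mu_\emptyset\le4$.*
3. *For every $S$, the integral of $W_{n\epsilon}$ with respect to $\mu_S$ over the set where $|h_j|>\epsilon$ for all $j\in S$ is at most $\epsilon^{-n^2}$.*

*Proof.* (1) We follow the reduction in Step 0, as in Trotter's argument [18]. At row $j+1$, a vector in $\mathbb C^{j}$ is replaced by a number $h_j$ of the same norm and uniform argument. The rows above are transformed isometrically, and $\rho$ is unchanged. By polar coordinates, $(H_0,w_0)$ has density

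$$
c_{\rm H}\,\rho(H)\prod_{j<n}|h_j|^{2j}
$$

with respect to $\mu_{S_0}$, where $c_{\rm H}$ depends only on $n$. Taking $\rho(X)=\pi^{-n^2}e^{-\|X\|_F^2}$ to evaluate this constant gives

$$
c_{\rm H}/c_{\rm S}=n!\,(n-1)!\,\pi^{1-n}\le\omega^{2n}.
$$

The matrix with rows $e_n^TH^i$, $0\le i<n$, is triangular up to the order of its rows, and its determinant has modulus $\prod_j|h_j|^j$. If $H=VDV^{-1}$ is regular, the same modulus equals

$$
\Delta(H)\prod_i|V_{ni}|\,|\det V^{-1}|\le\Delta(H)\,\omega^{2n}.
$$

This proves the density bound.

Given the Haar conjugation and the rows already reduced, the leading block that remains is Gaussian with entries of variance $\gamma^2$ and some mean. Hence $\mathbb P[|h_j|\le\epsilon]\le\epsilon^2/\gamma^2$ for each $j$. The claim follows since $n\epsilon^2/\gamma^2\le\epsilon$.

(2) Let $T$ be triangular, and let $Y$ be regular with $\|Y-T\|_F\le n\epsilon$. By the Bauer–Fike theorem and continuity, each of the disjoint discs of radius $n\epsilon\omega^3$ about the eigenvalues of $Y$ contains exactly one eigenvalue of $T$. Thus

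$$
\Delta(T)^2\ge(1-2n\epsilon\omega^{12})^{n^2}\Delta(Y)^2\ge\tfrac12\Delta(Y)^2 .
$$

Moreover $\rho(Y)\le\exp(5\omega n\epsilon/\gamma^2)\rho(T)\le2\rho(T)$. Therefore $W_{n\epsilon}(T)\le4c_{\rm S}\,\rho(T)\Delta(T)^2$, and (3.5) with $f=\rho$ gives the bound.

(3) We have $W_{n\epsilon}\le(2\omega/\gamma^2)^{n^2}\le\omega^{3n^2}$, and this weight vanishes unless $\|H\|_F\le2\omega$. Each entry on or above the diagonal ranges over an area of at most $4\pi\omega^2\le\omega^3$. Each $h_j$ with $j\in S$ contributes a factor of at most $2\pi\ln(2\omega/\epsilon)\le\epsilon^{-1/2}$. The integral is therefore at most $\omega^{6n^2}\epsilon^{-n/2}\le\epsilon^{-n^2}$. □

We now follow the density through a run. Put

$$
d=\epsilon^{2n^2},\qquad \Lambda=20n^3\ell .
$$

Call iteration $k$ *exceptional* if $\lambda_k$ is within distance $d$ of an eigenvalue of $C_k$. This notion is used only in the analysis. A *schedule* of length $k$ is a sequence of patterns $S_0\supseteq S_1\supseteq\dots\supseteq S_k$ in which $S_0$ is full and only $S_k$ may be empty. A schedule is determined by the time, if any, at which each index is removed. Hence there are at most $(k+1)^{n-1}$ schedules of length $k$.

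**LEMMA 3.5.** *Assume A1–A3, fix a schedule of length $k$, and let $q=n-1-|S_k|$. Consider the event that $M$ is regular, that $H_i\in\mathcal H_{S_i}$ for $i\le k$, and that no iteration before the $k$th is exceptional. On this event, $(H_k,w_k)$ has density at most*

$$
2^{-k}\,\omega^{6n}\,\Lambda^q\,W_{q\epsilon}(H)
$$

*with respect to $\mu_{S_k}$.*

*Proof.* The case $k=0$ is Lemma 3.4(1). Suppose that the bound holds at $k$. In particular, (2.4) is almost surely defined on the event in question. Since $W_{q\epsilon}\circ\Phi=W_{q\epsilon}$, Lemma 3.2 applied to $\varphi W_{q\epsilon}$ shows that the result $(H^+,w^+)$ of Step 3 satisfies the same bound multiplied by $\frac12$.

We next bound the subdiagonal entries of $H^+$ from below. Let $m$ be the order of $C_k$, and let $d'$ be the distance from $\lambda_k$ to its spectrum. On a nonexceptional iteration $d'\ge d$. Since $\|H_k\|_F\le2\omega$, we have $\|B_k\|\le4\omega+d'$, and so

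$$
\|B_k\|\,\|B_k^{-1}\|\le\frac{\|B_k\|^m}{|\det B_k|}\le\Big(1+\frac{4\omega}{d}\Big)^{n}\le\epsilon^{-n(2n^2+1)} .
$$

By (2.3), a subdiagonal entry shrinks by at most this factor in Step 3. The nonzero entries exceeded $\epsilon$ in modulus before the step. Every entry that is now set to zero therefore lies in the annulus

$$
\epsilon^{1+n(2n^2+1)}\le|h|\le2\epsilon . \tag{3.6}
$$

The outer radius has been doubled for use in section 4. The measure of (3.6) under $dh/|h|^2$ is $2\pi\big(n(2n^2+1)\ell+\ln2\big)\le\Lambda$.

Suppose that the schedule removes $p$ indices at this iteration. Then $\|H^+-H_{k+1}\|_F\le p\epsilon$, whence $W_{q\epsilon}(H^+)\le W_{(q+p)\epsilon}(H_{k+1})$. Integrating the $p$ removed entries over (3.6) costs a factor of at most $\Lambda^p$ and turns $\mu_{S_k}$ into $\mu_{S_{k+1}}$. This completes the induction. □

These estimates combine into our main result.

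**THEOREM 3.6.** *Assume A1–A3. With probability at least $1-\delta$, Algorithm 2.1 is well defined and stops after at most*

$$
N=24\,n\log_2\omega+2\,n\log_2\ln(1/\epsilon)
$$

*iterations. In that case it returns a unitary $U$ and an upper triangular $T$ with*

$$
U^*(M+E)U=T,\qquad\|E\|_F\le n\epsilon .
$$

*On the same event, the eigenvalues of $M$ are distinct and can be numbered so that $|T_{ii}-a_i|\le n\epsilon\omega^3$ for all $i$.*

*Proof.* We work on the event that $M$ is regular and that no deflation occurs at $k=0$. By Lemmas 3.3 and 3.4(1), its complement has probability at most $\delta/10+\epsilon$.

Put $\Theta=2n\omega^6\Lambda$, and note that $\Theta\le\omega^{10}\ell\le1/\epsilon$. Since $(k+1)^{n-1}2^{-k/2}\le(2n)^n$, we have

$$
(k+1)^{n-1}\,2^{-k}\,\omega^{6n}\Lambda^{n-1}\le\Theta^n2^{-k/2}. \tag{3.7}
$$

We sum Lemma 3.5 over the schedules of length $k$ for each of three events.

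*An exceptional iteration occurs.* Under $\mu_S$ the vector $w$ is Gaussian and independent of $H$. The ratio $Z=w_{l-1}/w_l$ then has density $\pi^{-1}(1+|Z|^2)^{-2}\le1/\pi$. If $|H_{l,l-1}|>\epsilon$, the vectors $w$ that give an exceptional shift thus have Gaussian measure at most $nd^2/\epsilon^2$. The density bound of Lemma 3.5 does not depend on $w$. By Lemma 3.4(3) and (3.7), summing over the index $k$ of the first exceptional iteration gives a probability of at most

$$
\sum_{k\ge0}\Theta^n2^{-k/2}\,\epsilon^{-n^2}\,\frac{nd^2}{\epsilon^2}\le4n\,\epsilon^{3n^2-n-2}\le\epsilon .
$$

*The run never stops and has no exceptional iteration.* By Lemma 3.4(3) and (3.7), this has probability at most $\Theta^n2^{-k/2}\epsilon^{-n^2}$ for every $k$. Its probability is therefore zero.

*The run stops at some $k>N$ and has no exceptional iteration.* Here $S_k=\emptyset$, so Lemma 3.4(2) applies. The probability is at most

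$$
\sum_{k>N}4\,\Theta^n2^{-k/2}\le16\,(\omega^{10}\ell)^n\,2^{-N/2}=16\,\omega^{-2n}\le\delta/100 .
$$

The total failure probability is at most $\delta/10+2\epsilon+\delta/100\le\delta/5$.

Step 3 is a unitary similarity, and Step 1 removes $n-1$ entries in all, each of modulus at most $\epsilon$. This gives the bound on $E$. The last assertion was shown in the proof of Lemma 3.4(2). □

The theorem applies to every matrix once the perturbation is made part of the method.

**COROLLARY 3.7.** *Let $A\in\mathbb C^{n\times n}$ with $n\ge2$ and $\|A\|\le1$, and let $\beta,\delta\in(0,1]$. Apply Algorithm 2.1 in exact arithmetic to $A+\gamma G$, with $\gamma=\beta\delta/(4n)$ and $\epsilon=\omega^{-15}$. With probability at least $1-\delta$, it returns a unitary $U$ and a triangular $T$ such that*

$$
\|A-UTU^*\|_F\le\beta,
$$

*after $O(n\log(n/\beta\delta))$ iterations and $O(n^3\log(n/\beta\delta))$ operations.*

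*Proof.* Markov's inequality gives $\gamma\|G\|_F\le\beta/2$, except with probability $\delta/4$. Also $n\epsilon\le\beta/2$ and $\omega=40n^2/(\beta\delta^2)$. The proof of Theorem 3.6 bounds the remaining failure probability by $\delta/5$. □

## 4. Inexact iterations

An argument based on volume expansion might be suspected of needing exponentially accurate steps. We now show that polynomial accuracy is enough if the iterations receive a little fresh randomness. In Step 3, we replace the updates of $H_k$ and $w_k$ by

$$
H_{k+1}=Q_k^*H_kQ_k+E_k+\nu_kG_k,\qquad \nu_k=\frac{\epsilon^3}{(k+1)^3},\qquad w_{k+1}\ \text{a new standard Gaussian vector}. \tag{4.1}
$$

The matrices $E_k$ and $G_k$ vanish below the diagonal, except where $H_k$ has a nonzero subdiagonal entry. The remaining entries of $G_k$ are new standard Gaussians. The shift (2.4) is now simply $H_{ll}+ZH_{l,l-1}$, where $Z$ is a ratio of two independent standard Gaussians.

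The matrix $E_k$ represents the error made in the step. It may grow with the conditioning of the factorization.

**A4:** Steps 0, 1 and 2 are exact. The error $E_k$ is any measurable function of what is known before $G_k$ and $w_{k+1}$ are drawn, subject to

$$
\|E_k\|_F\le u\,\big(1+\|B_k\|+\|B_k^{-1}\|\big)^3,\qquad u\le\epsilon^{15}.
$$

**THEOREM 4.1.** *Assume A1, A2 and A4. Then the conclusions of Theorem 3.6 hold for Algorithm 2.1 with the update (4.1).*

*Proof.* Consider first the *reference run*, in which every $E_k$ is zero. Call iteration $k$ exceptional also when $\|G_k\|_F>(k+1)/\epsilon$. By Markov's inequality, this adds at most $2n^2\epsilon^2\le\epsilon$ to the failure probability. Otherwise the added noise has norm at most $b_k=\epsilon^2/(k+1)^2$, and $\sum_kb_k\le\epsilon$.

We check how Lemma 3.5 changes. Redrawing $w$ preserves any density bound that depends only on $H$. For fixed $G_k$, adding the noise is a translation, which has three effects.

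- It increases the index of the weight $W$ by at most $b_k$. Together with the deflations, the index stays below $n\epsilon$.
- An entry that is then set to zero had modulus at most $2\epsilon$ before the translation, so it lay in (3.6).
- An entry that survives has modulus above $\epsilon$, so its factor $|h_j|^{-2}$ in (3.1) changes by at most $(1-b_k/\epsilon)^{-2}$.

Over the whole run, the last factors multiply to at most $\prod_k(1-b_k/\epsilon)^{-2n}\le2$. Lemma 3.5 therefore holds with the bound $2\cdot2^{-k}\omega^{6n}\Lambda^qW_{n\epsilon}$. The proof of Theorem 3.6 then gives its conclusions for the reference run, except with probability $\delta/2$.

Next we bound the conditioning along the reference run. As long as $M$ is regular and the noise is bounded as above, $H_k$ is within $n\epsilon$ of a regular matrix. On the circle of radius $g/2$ about any eigenvalue of that matrix,

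$$
\sigma_n(H_k-zI)\ge \frac{g}{2\omega^3}-n\epsilon\ge\frac{g}{4\omega^3}.
$$

Each of these circles encloses exactly one eigenvalue of $H_k$. By Cauchy's formula, the spectral projectors of $H_k$ have norm at most $2\omega^3$. Since $H_k$ is block triangular,

$$
\|B_k^{-1}\|\le\|(H_k-\lambda_kI)^{-1}\|\le\frac{2n\omega^3}{\operatorname{dist}(\lambda_k,\operatorname{spec}H_k)} .
$$

The variable $Z$ is independent of $H_k$. Except with conditional probability $(n+1)\epsilon^2$, the distance above is at least $\epsilon^2$ and $|Z|\le1/\epsilon$. In that case $1+\|B_k\|+\|B_k^{-1}\|\le\epsilon^{-3}$. Because $N\le\omega\ell\le\epsilon^{-1/2}$, this bound holds at all of the first $N$ iterations, except with additional probability $\epsilon$.

Finally, we couple the actual run to the reference run, using the same Step 0 and the same vectors $w_k$. Suppose that the runs agree up to iteration $k$, where $k+1\le N$, and that the conditioning bound holds there. Then $\|E_k\|_F\le u\epsilon^{-9}$. The laws of $\nu_kG_k$ and $E_k+\nu_kG_k$ are at total variation distance at most

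$$
\|E_k\|_F/\nu_k\le u\,\epsilon^{-12}N^3 .
$$

With a maximal coupling at each iteration, the runs separate within the first $N$ iterations with probability at most $u\epsilon^{-12}N^4\le\epsilon$. Otherwise they produce the same output. The total failure probability is at most $\delta/2+2\epsilon\le\delta$. □

With the parameters of Corollary 3.7, assumption A4 requires only $\log(1/u)=O(\log(n/\beta\delta))$. We have not carried out a full floating-point analysis, which would also have to cover Steps 0–2, the accumulation of $U$, and the random sampling.

## 5. Further comments and perspectives

We have shown that, for the complex eigenvalue equations with Gaussian-perturbed data, Newton's method needs no safeguard and finds all eigenvalues in logarithmically many steps each, on average. This confirms for one fundamental class of systems the possibility raised in [7]. It does not explain the individual runs reported there, which use real arithmetic, other formulations and truncated linear solves.

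The argument has something in common with the filter. The convergence proof in [7] observes that a bounded region of residual space has room for only finitely many well-separated values. Ours observes that the space of iterates has room for only a limited amount of volume, which every step enlarges. Neither argument asks that any scalar measure of the residual decrease at every step.

Several questions remain. Our bound is amortized over the eigenvalues, and it would be good to know whether the first one is already found in polylogarithmically many steps. The perturbation of $A$ is used in an essential way, because deflation moves the matrix and the proof needs a density to absorb that movement. We do not know whether a bound on the eigenvector condition number could replace it. Complex arithmetic is also essential to the proof. Over the reals, each root of $P$ in Lemma 3.2 would contribute $\frac12$ instead of $\frac14$, and the contraction would be lost.

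Finally, the factor $\frac12$ arises because a single unknown multiplies all the others in (1.1). Finding a comparable density for systems with several such unknowns would bring the theory closer to the general nonlinear equations for which the undamped method is observed to work.
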